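# The Price of Even Splitting for Identical Parallel-Server Channels with Zero Waiting Buffer Capacity and Optimal Admission Controls

Claude

*Autonomous unpublished manuscript*

**Abstract** *We ask whether identical loss channels should be offered identical traffic when each of them controls admission optimally. There are K channels of n exponential servers with a common service rate, and any number of Poisson customer classes with linear payments. The even split can be strictly suboptimal. For the long-run average revenue and fixed K, the largest factor by which static routing can improve on it is shown to be $1+(\kappa_K\log n+O(\log\log n))/n$. The constant is explicit, with $\kappa_2=(3-2\sqrt2)/(2\log 2)$. For the discounted revenue from an empty system, the factor is at most $1+5(1+\log(n+1))/n$ for all parameter values, and the order $\log n/n$ is attained at every fixed discount rate. The upper bounds express an approximate concavity of the optimal revenue in the arrival rates, which needs no assumption on the load.*

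**Keywords** *Loss system; Admission control; Static routing; Trunk reservation; Symmetry breaking; Concavity; Markov decision process*

## 1. Introduction

Many communication and service systems are controlled at two levels. Each traffic stream is divided among several channels in fixed proportions, and each channel decides which arrivals to admit. Dai and Feng [4] studied such a system with two channels and no waiting room. They characterized the admission policy and found the routing proportions by a numerical search. For two identical channels with linear payments, their Example 4.5 treats the even split as the true optimum. We ask whether this is correct in general and, if not, how much the even split can lose. To our knowledge, this worst-case question has not been studied.

With one class nothing is lost, because the throughput of an Erlang loss system is concave in the arrival rate (Harel [5]). With several classes the optimal admission policy is trunk reservation (Miller [10], Lippman [8]), and we shall see that concavity fails. Kelly [6] computed implied costs for routing under trunk reservation, which give local information.

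The best general global estimate that we know comes from the fluid relaxation. The fluid value is concave in the arrival rates and exceeds the optimal average revenue by a factor of at most $1+O(n^{-1/2})$ (Levi and Radovanović [7]). Hence the even split loses at most this factor. The relative fluid gap is of order $\log n/n$ in nondegenerate overloaded systems (Morrison [11], Xie et al. [12]; see also Bray [2]). However, it is of order $n^{-1/2}$ under critical loading, and intermediate powers also occur (Balseiro et al. [1]). So a better worst-case bound cannot come from bounding that gap.

We compare the stochastic systems directly. Firstly, we prove that the optimal revenue is concave in the arrival rates up to a factor $1+O(\log n/n)$. This holds uniformly over classes, linear payments, loads and discount rates, with an empty initial state in the discounted case. Secondly, we show that this order is attained when a single class is split unevenly. A channel receiving valuable traffic keeps some servers in reserve, and concentrating that traffic can save reserves. Thirdly, for the average criterion we find the exact constant for every number of channels.

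Our method averages the quantile functions of the occupancy distributions. This is a discrete form of McCann's displacement interpolation [9], and the convexity of first-order functionals along it (Carrillo and Slepčev [3]) is a continuous analogue of what we need. No result of those two papers is used.

Section 2 formulates the model, and Section 3 develops the comparison and proves the theorems. Section 4 gives examples. Section 5 contains the proofs of four lemmas, and Section 6 lists what remains open.

## 2. Model Formulation

There are $K\ge2$ channels, each with $n$ servers and no buffer. Service times are independent and exponential with rate 1. Customers of class $i\in\{1,\dots,d\}$ arrive in independent Poisson streams of rates $K\bar\lambda_i$, with $\bar\lambda\neq0$. They are assigned to the channels independently with fixed probabilities. A routing is therefore a list of rate vectors $\lambda^1,\dots,\lambda^K\in[0,\infty)^d$ with average $\bar\lambda$. The *even split* is $\lambda^k=\bar\lambda$ for all $k$. Averages over $k$ are denoted by a bar or by $\langle\cdot\rangle$.

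As in Example 4.5 of [4], a class $i$ customer pays $q_i$ per unit of service time, and rejecting the customer costs $l_i$. A channel costs $c_0$ per unit of time. With discount rate $\alpha$, an admission is worth
$$r_i=q_i/(1+\alpha)+l_i$$
more than a rejection. We assume $r_i>0$.

Let $A_i(t)$ count the class $i$ admissions at an initially empty channel with arrival rates $\lambda$. For $\alpha>0$, define the optimal revenue
$$V(\lambda)=\max\ \alpha\,E\int_0^\infty e^{-\alpha t}\sum_i r_i\,dA_i(t),$$
where the maximum is over admission policies. For $\alpha=0$, let $V(\lambda)$ be the optimal long-run average revenue.

The optimal discounted profit of the channel is $(V(\lambda)-c_0-\sum_i l_i\lambda_i)/\alpha$. The subtracted terms have the same total under every routing, so the routing problem is to maximize $\langle V(\lambda^k)\rangle$. We define the *price of even splitting* by
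$$P_{n,K}(\alpha)=\sup\frac{\langle V(\lambda^k)\rangle}{V(\bar\lambda)},$$
where the supremum is over $d$, the rewards, the arrival rates and the routings. Since $V$ is continuous, we may assume that every $\lambda^k$ is nonzero when proving upper bounds.

## 3. The Optimality Equations and Characterization of the Price of Even Splitting

We begin with a single channel, whose state is the number $z$ of idle servers. Put $H(b)=\sum_i\lambda_i(r_i-b)^+$, which is linear in $\lambda$. The following lemma is the classical description of the optimal policy [8, 10].

**Lemma 3.1** There are numbers $b_1\ge\dots\ge b_n\ge0$ such that, with $g_0=nb_1$ and $g_z=g_{z-1}+\alpha b_z$,
$$g_z=H(b_z)+(n-z)b_{z+1}\quad(1\le z\le n),\qquad V(\lambda)=g_n. \tag{1}$$
It is optimal to admit class $i$ in state $z\ge1$ exactly when $r_i\ge b_z$.

Here $b_z$ is the marginal value of the $z$th idle server. For $z>n$ we set $b_z=b_n$ and continue the recursion for $g_z$. The lemma then gives
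$$H(b_z)\le g_z-(n-z)b_{z+1}\quad\text{for all }z\ge1, \tag{2}$$
$$V\ge n(b_1+\alpha b_n),\qquad V\ge(1+\alpha)b_1. \tag{3}$$

Let $y_z$ be the total admitted rate in state $z$, with $y_0=0$. It is nondecreasing in $z$. If $\lambda\ne0$, then $H(b_1)\ge b_1>0$ by (1), so $y_1>0$.

Let $\pi_z>0$ be the normalized discounted time spent in state $z$, or the stationary probability of $z$ if $\alpha=0$. Put $u_z=\pi_0+\dots+\pi_z$ and $u_{-1}=0$. The channel starts in state $n$, so balancing the flow between $z$ and $z-1$ gives
$$y_z\pi_z=(n-z+1)\pi_{z-1}+\alpha u_{z-1}\qquad(1\le z\le n). \tag{4}$$

We now pass to quantiles. Call $(u_{z-1},u_z]$ *cell $z$*, and on this cell put $Z(u)=z$ and $s(u)=u_{z-1}/\pi_z$. Let $N$ and $\phi$ be the continuous functions on $[0,1]$ that are linear on each cell and satisfy
$$N(0)=-1,\quad N(u_z)=z,\qquad \phi(0)=0,\quad \phi(u_z)=u_{z-1}.$$
Thus $\phi$ moves a quantile down by one cell, and $N(\phi(u))=N(u)-1$ for $u\ge u_0$. Fix a cutoff $\delta\in(0,1/n]$, put $L=\log(1/\delta)$, and define
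$$p(u)=u-\phi(u),\qquad \sigma(u)=p(u)/u,\qquad \nu(u)=\big(N(u)^+-N(\delta)^+\big)^+ .$$
Note that $p(u_z)=\pi_z$ and $0\le\nu\le Z$.

**Lemma 3.2**

1. The function $\sigma$ is nonincreasing, and $\nu\sigma\le1+L$.
2. For almost every $u>\delta$, we have $1+u\nu'(u)\ge1+s(u)\ge1/\sigma(u)$.
3. If $\alpha=0$, then $p$ is concave. If also $\delta=1/n$ and $n$ exceeds an absolute constant, then $p\nu^2\le n$.

The proof is in Section 5. From now on, a subscript $k$ marks the functions belonging to $\lambda^k$, while $b_z$, $g_z$ and $V=V(\bar\lambda)$ belong to the even split.

We shall charge every channel, at its quantile $u$, the price that the evenly loaded channel uses when about $\zeta(u)$ servers are idle. A nondecreasing integrable function $\zeta:(0,1)\to[1,\infty)$ is called a *schedule with defect $D\ge0$* if for every $u\in(0,1)$ there is an $a\in[0,u]$ such that
$$a\le\delta\quad\text{or}\quad \zeta(a)\le\zeta(u)-1, \tag{5}$$
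and
$$\big\langle (n-\nu_k(a))(\phi_k(u)-a)\big\rangle\le D. \tag{6}$$

**Lemma 3.3** Let $\zeta$ be a schedule with defect $D$, and put $c(u)=b_{\lceil\zeta(u)\rceil}$. Then
$$\langle V(\lambda^k)\rangle\le\int_0^1\big(g_{\lceil\zeta\rceil}+\alpha c\,\bar s\big)du+b_1\Big(D+n\delta+1+\int_0^1(\zeta-\bar\nu)^+du\Big). \tag{7}$$

**Proof.** A set of classes with total rate $y$ earns revenue at a rate of at most $H(b)+by$, for every $b$. By (4), the admitted rate of channel $k$ at quantile $u$ is $F_k'(u)+\alpha s_k(u)$, where
$$F_k(u)=\int_0^{\phi_k(u)}(n-Z_k(t))\,dt.$$
Consequently
$$\langle V(\lambda^k)\rangle\le\int_0^1\big(\bar H(c)+c\bar F'+\alpha c\,\bar s\big)du. \tag{8}$$

The function $M_k(u)=\int_0^u(n-\nu_k(t))\,dt$ is nondecreasing and concave, and $F_k\le M_k\circ\phi_k$. Taking its tangent at $a$ and using (6), we obtain $\bar F(u)\le\bar M(a)+D$.

Let $w_j$ be the length of the interval $\{\zeta\le j\}$. If $u<w_j$, then $a\le\max(\delta,w_{j-1})$ by (5). By continuity,
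$$\bar F(w_j)\le\bar M(w_{j-1})+D+n\delta\qquad(j\ge1).$$
Also $\bar F(1)\le\bar M(1)$. Since $c=b_n+\sum_{j=1}^{n-1}(b_j-b_{j+1})1_{\{\zeta\le j\}}$, these inequalities give
$$\int_0^1c\bar F'\,du\le\int_0^1b_{\lceil\zeta\rceil+1}(n-\bar\nu)\,du+b_1(D+n\delta).$$

Finally, $\bar H$ is the function $H$ of the even split, so (2) gives
$$\bar H(c)\le g_{\lceil\zeta\rceil}-(n-\lceil\zeta\rceil)b_{\lceil\zeta\rceil+1}.$$
Insert the last two bounds in (8), and use $0\le b_z\le b_1$ and $\lceil\zeta\rceil-\bar\nu\le1+(\zeta-\bar\nu)^+$. □

The exact constant comes from the function
$$f(\rho)=\frac1{\log(1/\rho)}\quad(0<\rho<1),\qquad f(0)=0.$$

**Lemma 3.4** The maximum of $f(\bar\rho)-\langle f(\rho_k)\rangle$ over $[0,1)^K$ is attained, and it equals
$$\kappa_K=\max_{1\le j<K}\frac{\big(1-\sqrt{j/K}\big)^2}{\log(K/j)},$$
where $j$ ranges over integers.

In particular $\kappa_2\approx0.1238$, and $\kappa_K$ tends to approximately $0.2036$ as $K\to\infty$.

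**Lemma 3.5** Let $\alpha=0$ and $\delta=1/n$, and let $n$ exceed an absolute constant. Every routing has a schedule with defect 1 such that
$$\int_0^1(\zeta-\bar\nu)^+du\le\kappa_K\log n+2\log\log n+C,$$
where $C$ is an absolute constant.

**Lemma 3.6** Fix $\alpha\ge0$ and $\rho\in[0,1)$. Consider two classes with rewards $(1+\varepsilon,1)$ and rates $\lambda=(\rho n,\Lambda)$, where $1/\log n\le\varepsilon\le1$. Assume that $\Lambda\ge n^2$, or that $\alpha=0$ and $\Lambda\ge2n$. Then
$$V(\lambda)=(1+\alpha)\big(n-f(\rho)\log n\big)+\varepsilon\rho n+O(\log\log n).$$

These three lemmas are proved in Section 5. The logarithmic reservation level behind Lemma 3.6 is known for the average criterion [11]. We include a proof because we need discounting and a vanishing reward difference. Our main results follow.

**Theorem 3.1** For all $n\ge1$, $K\ge2$ and $\alpha\ge0$,
$$P_{n,K}(\alpha)\le1+\frac{5(1+\log(n+1))}{n}.$$

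**Proof.** Take $\delta=1/(n(n+1))$, and define
$$\hat\sigma=\max(\bar\sigma,1/n),\qquad \omega(u)=\log^+(u/\delta)-\log\hat\sigma(u),\qquad \zeta=1+\bar\nu+\omega.$$
The function $\omega$ is nondecreasing, and $0\le\omega\le W$ with $W=L+\log n$. We show that $\zeta$ is a schedule with defect $L+2$, using $a=u(1-\hat\sigma(u))$.

We have $n(\bar\phi(u)-a)\le1$. By Lemma 3.2(1),
$$\nu_k(a)(a-\phi_k(u))\le\nu_k(u)p_k(u)\le u(1+L). \tag{9}$$
This proves (6).

Suppose next that $a>\delta$. By Lemma 3.2(2) and Jensen's inequality, $1+t\bar\nu'(t)\ge1/\hat\sigma(a)$ for almost every $t\in(a,u)$. Moreover $\log(u/a)\ge\hat\sigma(u)$. Writing $x=\hat\sigma(u)/\hat\sigma(a)$, we get
$$\zeta(u)-\zeta(a)\ge x-\log x\ge1.$$
This proves (5).

It remains to bound the first integral in (7). Put $\Gamma(x)=g_0+\alpha\int_0^xb_{\lceil t\rceil}dt$, so that $g_{\lceil\zeta\rceil}\le\Gamma(\zeta)+\alpha c$. On $(\delta,1)$, Lemma 3.2(2) gives $1+\bar s\le u\zeta'$ almost everywhere. Each cell $z\ge1$ contributes at most $\delta$ to $\int_0^\delta s_k$, so $\int_0^\delta(1+\bar s)\le(n+1)\delta=1/n$. Since $\zeta$ is Lipschitz,
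$$\int_0^1\big(g_{\lceil\zeta\rceil}+\alpha c\,\bar s\big)du\le\int_0^1\big(u\,\Gamma(\zeta(u))\big)'du+\frac{\alpha b_1}{n}\le V+\alpha b_n(1+W)+\frac{\alpha b_1}{n}.$$
The last step uses $\zeta(1)\le n+1+W$. Now (7) and (3) yield
$$\langle V(\lambda^k)\rangle-V\le(b_1+\alpha b_n)(L+W+4)+\frac{(1+\alpha)b_1}{n}\le\frac Vn\,(2L+\log n+5).$$
As $L\le2\log(n+1)$, the theorem follows. □

**Theorem 3.2** Fix $K\ge2$. As $n\to\infty$,
$$P_{n,K}(0)=1+\frac{\kappa_K\log n+O(\log\log n)}{n}.$$
For each fixed $\alpha>0$, the right side is a lower bound for $P_{n,K}(\alpha)$, and hence $P_{n,K}(\alpha)-1=\Theta(\log n/n)$. The lower bounds need only two classes, one of which is split evenly.

**Proof.** If $\alpha=0$, then $g_z=V=nb_1$ for all $z$. The upper bound follows from Lemmas 3.3 and 3.5.

For the lower bound, let $\alpha\ge0$ and choose $(\rho_k)$ attaining the maximum in Lemma 3.4. Take $\varepsilon=1/\log n$ and $\lambda^k=(\rho_kn,n^2)$ in Lemma 3.6. Then
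$$\langle V(\lambda^k)\rangle-V=(1+\alpha)\kappa_K\log n+O(\log\log n),$$
while $V=(1+\alpha)n(1+O(1/\log n))$. Dividing gives the lower bound. Theorem 3.1 supplies the matching order for $\alpha>0$. □

**Remark 3.1** Since $K$ is arbitrary and $V$ is continuous, Theorem 3.1 holds for all weighted averages. It therefore says that $V$ is within the stated factor of its concave envelope. For channels of unequal sizes, one may maximize the sum of the envelopes, which is a concave problem. The resulting routing is optimal up to the factor belonging to the smallest channel.

## 4. Examples

**Example 4.1** For single-server channels, $P_{1,K}(\alpha)=2-1/K$ for every $\alpha\ge0$.

Indeed, (1) reads $V=(1+\alpha)b_1=\bar H(b_1)$. Comparing the marginal value of channel $k$ with $b_1$ shows that $V(\lambda^k)\le\max(V,H_k(b_1))$. At least one $k$ has $H_k(b_1)\ge V$. Hence
$$\sum_kV(\lambda^k)\le\sum_kH_k(b_1)+(K-1)V=(2K-1)V.$$

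For the converse, measure the rates and $V$ in units of $1+\alpha$. With two classes and $r_1\ge r_2$,
$$V(\lambda)=\max\Big\{\frac{r_1\lambda_1}{1+\lambda_1},\ \frac{r_1\lambda_1+r_2\lambda_2}{1+\lambda_1+\lambda_2}\Big\}.$$
Take $r=(1/\varepsilon,1)$ and $\bar\lambda=(\varepsilon,1/\varepsilon)$, and let $\varepsilon\to0$. The total revenue tends to $K$ under the even split. It tends to $2K-1$ when all of class 1 goes to one channel.

As a numerical instance, let $K=2$, $r=(10,1)$ and $\bar\lambda=(0.1,9)$. The two totals are $200/101\approx1.98$ and $5/3+9/10\approx2.57$.

**Example 4.2** Take $K=2$, $\alpha=0$ and $r=(2,1)$. Each channel receives class 2 at rate $2n$. Class 1 has total rate $2\rho n$, with $0<\rho<1/2$ fixed. By Lemma 3.6, sending all of class 1 to one channel changes the total revenue by
$$\big(2f(\rho)-f(2\rho)\big)\log n+O(\log\log n).$$
For large $n$, concentration therefore beats the even split if $\rho<1/4$ and loses to it if $\rho>1/4$.

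**Example 4.3** The linearity of the payments cannot be dropped. The payment function
$$h(x)=q_1x_1+q_2x_2-M(x_1+x_2-1)^+$$
belongs to the structured class of [4]. For large $M$, it is never optimal to serve two customers at once. By Example 4.1, two such channels can have a ratio arbitrarily close to $3/2$, whatever the value of $n$.

## 5. Justifications of the Deferred Lemmas

### 5.1 Proof of Lemma 3.2

For part 1, divide (4) by $y_zu_{z-1}$ to get
$$\frac{\sigma(u_z)}{1-\sigma(u_z)}=\frac{(n-z+1)\sigma(u_{z-1})+\alpha}{y_z}.$$
We have $\sigma(u_1)<1=\sigma(u_0)$, and $y_z$ is nondecreasing. By induction, $\sigma(u_z)$ is nonincreasing in $z$. Since $p$ is linear on each cell, $\sigma$ is monotone there, and so it is nonincreasing throughout.

If $t$ lies in a cell $j<Z(u)$, then $tN'(t)\le1/\sigma(u_j)\le1/\sigma(u)$. The cell of $u$ contributes at most 1 to $\nu(u)$. Thus $\nu(u)\le1+L/\sigma(u)$, which gives $\nu\sigma\le1+L$.

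For part 2, all three expressions equal 1 on cell 0. On a cell $z\ge1$ we have $u\nu'=u/\pi_z\ge s$ and $1+s=1/\sigma(u_z)\ge1/\sigma(u)$.

For part 3, the slope of $p$ on cell $z$ is $1-y_z/(n-z+1)$ by (4). This is nonincreasing in $z$, so $p$ is concave.

Also by (4), the ratio $\pi_z/\pi_{z-1}$ is multiplied by at most $e^{-1/n}$ when $z$ increases by one. If $z^*$ is a mode of $\pi$, it follows that $\pi_{z^*\pm j}\le e^{-j(j-1)/(2n)}$. Hence $\pi_z<n^{-2}$ whenever $|z-z^*|>J$, where $J=1+2\sqrt{n\log n}$. In particular, $Z(1/n)\ge z^*-J$.

If $Z(u)\le z^*+J+1$, then $\nu(u)\le2J+2$, and part 1 gives $p\nu^2\le(1+L)(2J+2)=o(n)$. Otherwise $p(u)\le n^{-2}$, so $p\nu^2\le1$. □

### 5.2 Proof of Lemma 3.4

The derivative $f'(\rho)=1/(\rho\log^2\rho)$ strictly decreases on $(0,e^{-2})$ and strictly increases on $(e^{-2},1)$. Moreover $f(\rho)\ge e\rho$, with tangency at $1/e$. So the function equal to $e\rho$ on $[0,1/e]$ and to $f$ on $[1/e,1)$ is a convex minorant of $f$.

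A positive gap $f(\bar\rho)-\langle f(\rho_k)\rangle$ therefore forces $\bar\rho<1/e$, and hence $f(\rho_k)\le K$ for all $k$. Positive gaps exist because $f$ is strictly concave near 0. By compactness, the maximum is attained.

At a maximizer, every positive $\rho_k$ satisfies $f'(\rho_k)=f'(\bar\rho)$. Thus each $\rho_k$ equals $0$, $\bar\rho$, or one further value $e^{-t}$. Suppose that $m$ coordinates differ from $\bar\rho$ and that $j$ of these equal $e^{-t}$. Then $1\le j<m\le K$ and $\bar\rho=je^{-t}/m$. By the Cauchy–Schwarz inequality, $K$ times the gap is
$$\frac{m}{t+\log(m/j)}-\frac jt\le\frac{(\sqrt m-\sqrt j)^2}{\log(m/j)},$$
with equality when $t=\sqrt j\,\log(m/j)/(\sqrt m-\sqrt j)$.

The right side equals $j(w-1)^2/(2\log w)$ with $w=\sqrt{m/j}$, so it increases with $m$. Taking $m=K$ gives both the upper bound $\kappa_K$ and a vector attaining it. □

### 5.3 Proof of Lemma 3.5

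Here $L=\log n$. Put $\theta=1/L$ and $\eta=(1+L)/n$, and take $n$ so large that $\theta\le1/6$ and $\eta\le\theta/2$. All implied constants in this proof are absolute.

Let $u^*$ be the largest $u\in[\delta,1]$ with $\bar\sigma(u)\ge\theta$, or $u^*=\delta$ if there is none. On $(0,\delta]$ set $\zeta=1$. There the choice $a=u$ satisfies (5) and (6).

**Step One.** We construct $\zeta$ on $(\delta,u^*]$, if this interval is nonempty. Define
$$\Phi(u)=f(1-\bar\sigma(u)+\eta),\qquad \zeta(u)=1+\int_\delta^u\Phi(t)\frac{dt}{t}+\log\frac{\Phi(u)}{\Phi(\delta)}.$$
The function $\Phi$ is nondecreasing, with values in $[1/L,2L]$.

Choose $a=\bar\phi(u)+\eta u$. Then $n(\bar\phi(u)-a)=-u(1+L)$. Inequality (9) holds for every $a\le u$, so the left side of (6) is at most 0. Also $\log(u/a)=1/\Phi(u)$. If $a>\delta$, then $\zeta(u)-\zeta(a)\ge x-\log x\ge1$ with $x=\Phi(a)/\Phi(u)$. This proves (5).

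For $0\le\rho\le1-\theta$, the shape of $f'$ gives
$$f(\rho+\eta)-f(\rho)\le f(\eta)+\eta f'(1-\theta/2)=O(1/L).$$
Lemma 3.4 then implies
$$\Phi\le\langle f(1-\sigma_k)\rangle+\kappa_K+O(1/L).$$

In any one channel, $f(1-\sigma)$ vanishes on cell 0 and is at most $1/\log(u_z/u_{z-1})$ on a cell $z\ge1$. Each such cell thus contributes at most 1 to $\int_\delta^uf(1-\sigma(t))\,dt/t$. At most $\nu(u)+2$ of these cells meet $[\delta,u]$. Therefore
$$\zeta(u)-\bar\nu(u)\le\kappa_KL+2\log L+O(1)\qquad(u\le u^*). \tag{10}$$

**Step Two.** We prove an inequality for one channel. Let $0<u<1$ and $0<\tau\le u/6$, and write $p=p(u)$ and $\xi=\tau/(1-u)$. We claim that
$$\tau\big[N(u)-N(u-\tau)-1\big]\ge\tau-p+\frac{((p-\tau)^+)^2}{2p}-\tau\Big(\frac{6\tau^2}{u^2}+2\xi\Big). \tag{11}$$

If $p\ge3\tau$, the left side is at least $-\tau$, and the right side is at most $-(p-\tau)/2\le-\tau$. In the remaining cases $p<u/2$, so $u>u_0$ and the left side equals $\tau[N(u-p)-N(u-\tau)]$. We use that $p(\cdot)$ is concave and nonnegative on $[0,1]$, and that $N'=1/\pi_z$ on cell $z$.

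Suppose that $p\le\tau$. A cell $z$ meeting $(u-\tau,u-p)$ has $\phi(u_z)=u_{z-1}<\phi(u)$, so $u-\tau<u_z<u$. Concavity gives
$$\pi_z\le p\,\frac{1-u_z}{1-u}\le\tau(1+\xi).$$
The left side of (11) is thus at least $(\tau-p)/(1+\xi)\ge\tau-p-\tau\xi$.

Suppose that $\tau<p<3\tau$, and let cell $z$ meet $(u-p,u-\tau)$.

- If $u_z\le u$, then $\pi_z\ge pu_z/u\ge p(1-p/u)$. Hence $1/\pi_z\le1/p+2/u$.
- If $u_z>u$, then $\pi_z\ge p(1-u_z)/(1-u)\ge p(1-\pi_z/(1-u))$. Hence $1/\pi_z\le1/p+1/(1-u)$.

The left side of (11) is therefore at least
$$-\tau(p-\tau)\Big(\frac1p+\frac2u+\frac1{1-u}\Big)=\tau-p+\frac{(p-\tau)^2}{p}-\frac{2\tau(p-\tau)}u-(p-\tau)\xi.$$
Now (11) follows from $p<3\tau$ and
$$\frac{2\tau(p-\tau)}u\le\frac{(p-\tau)^2}{2p}+\frac{2p\tau^2}{u^2}.$$

**Step Three.** We construct $\zeta$ on $(u^*,1)$. Define $\chi$ on $(0,1)$ by
$$\chi(u)=\bar N(u)+6\theta\log u-3\log(1-u),$$
and for $u>u^*$ put $\zeta(u)=\zeta(u^*)+1+\chi(u)-\chi(u^*)$.

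Fix $u>u^*$ and write $p_k=p_k(u)$, so that $\bar p<\theta u$. Consider any $\tau\in(0,\theta u]$ with $\chi(u)-\chi(u-\tau)\le1$. Then $3\log(1+\xi)\le1$, so $\xi<1/2$ and $3\log(1+\xi)\ge2\xi$. Also $6\theta\log(u/(u-\tau))\ge6\tau^2/u^2$. Averaging (11) over the channels gives
$$0\ge\tau\big[\chi(u)-\chi(u-\tau)-1\big]\ge\tau-\bar p+\Big\langle\frac{x_k^2}{2p_k}\Big\rangle,\qquad x_k=(p_k-\tau)^+. \tag{12}$$

This is impossible for $\tau=\theta u$, so $\chi(u)-\chi(u-\theta u)>1$. By continuity, some $\tau\in(0,\theta u)$ satisfies $\chi(u)-\chi(u-\tau)=1$. Choose $a=u-\tau$.

Condition (5) holds by this equality if $a>u^*$, and by the unit jump of $\zeta$ otherwise. By (12) and Lemma 3.2(3), the left side of (6) is
$$n(\tau-\bar p)+\big\langle\nu_k(a)(p_k-\tau)\big\rangle\le\Big\langle\nu_k(u)x_k-\frac{nx_k^2}{2p_k}\Big\rangle\le\Big\langle\frac{p_k\nu_k(u)^2}{2n}\Big\rangle\le1.$$
So $\zeta$ is a schedule with defect 1.

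Finally, $N_k(u)-N_k(u^*)\le\nu_k(u)-\nu_k(u^*)+1$ and $6\theta\log(u/u^*)\le6$. Hence, for $u>u^*$,
$$\zeta(u)-\bar\nu(u)\le\zeta(u^*)-\bar\nu(u^*)+8-3\log(1-u).$$
Integrating this bound together with (10) completes the proof. □

### 5.4 Proof of Lemma 3.6

By Lemma 3.1 and the inequality $y_1>0$, some optimal policy has the following form for an integer $R\in[0,n]$. It admits class 1 whenever $z\ge1$, and class 2 exactly when $z>R$.

Equation (4) holds for every such policy. Put $m=\sum_zz\pi_z=\sum_{z=0}^{n-1}(1-u_z)$. Summing (4) shows that the total admitted rate is $(1+\alpha)(n-m)$. The revenue is therefore
$$(1+\alpha)n+\varepsilon\rho n-\ell,\qquad\text{where}\quad \ell=(1+\alpha)m+\varepsilon\rho n\pi_0.$$
We must show that the minimum of $\ell$ is $(1+\alpha)f(\rho)\log n+O(\log\log n)$.

First, $m\le R+O(1)$. When $\Lambda\ge n^2$, this follows from $\Lambda\sum_{z>R}\pi_z\le(1+\alpha)n$. When $\alpha=0$ and $\Lambda\ge2n$, it follows from $\pi_z\le\pi_{z-1}/2$ for $z>R$. The choice $R=0$ now settles the case $\rho=0$.

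For $\rho>0$, take $R=\lceil f(\rho)\log n\rceil$. By (4),
$$\pi_0\le\rho^R(1-R/n)^{-R}=O(1/n).$$
Thus $\min\ell\le(1+\alpha)f(\rho)\log n+O(1)$.

It follows that the optimal policy has $\pi_0=O(\log^2n/n)$. Summing (4) up to $z$ and using $y_j\ge\rho n$ for $j\ge1$ gives
$$\rho n(u_z-\pi_0)\le(n+\alpha z)u_{z-1}.$$
Put $R'=\lfloor f(\rho)\log(n/\log^2n)\rfloor$ and $\gamma=(1+\alpha R'/n)/\rho$. Then $u_z\le\pi_0+\gamma u_{z-1}$ for $z\le R'$, and so
$$\sum_{z\le R'}u_z=O(\pi_0\gamma^{R'})=O(\pi_0\rho^{-R'})=O(1).$$
Consequently $m\ge R'-O(1)=f(\rho)\log n-O(\log\log n)$, as required. □

## 6. Concluding Remarks and Future Research

Identical loss channels with optimal admission controls should not always receive identical traffic. With linear payments and a common service rate, however, the worst relative loss from the even split is of order $\log n/n$, well below the $n^{-1/2}$ allowed by the fluid bound. For the average criterion, two classes already attain the worst case to leading order.

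Three questions remain open. Firstly, for a positive discount rate we have determined the order but not the constant. We expect it to be $\kappa_K$ again, but our proof of Lemma 3.5 uses the concavity of $p$, which can fail under discounting. Secondly, our discounted results assume an empty initial state. Thirdly, when the classes have different service rates, the state is no longer one-dimensional and the quantile method does not apply directly.
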